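# Renoised Deviation Bounds and the Minimax Rate of Sparse Guidance in Discrete Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse guidance lowers the cost of reward-guided diffusion by correcting only $T'$ of the $T$ denoising steps. Kim, Lee, Choi and Kim (2026) measure the resulting error by the average $\ell_1$ deviation from the full-guidance path. Their scheduler, VISTA, minimizes an upper bound on this deviation. We replace that bound by a decreasing sequence of estimable bounds that starts below it and converges to the true deviation. We then determine how small the deviation can be made. For masked diffusion with a linear noise schedule and $T'\le T/2$, the minimax deviation is, up to universal constants,
$$\min\Big\{1,\ \frac{K+\sqrt{K\min\{\eta,T'\}}}{T'}\Big\}.$$
Here $K$ is the KL divergence of the target from the base model, and $\eta$ measures the total influence of one token on the others. The rate depends on neither the sequence length nor the vocabulary size. It is attained by an explicit schedule and, up to sampling error, by minimizing our bound. In contrast, minimizing the earlier bound can require a budget exponential in $K$, even for independent tokens.

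## 1 Introduction

Sequential Monte Carlo (SMC) can steer a pretrained discrete diffusion model toward a reward-tilted target. Every guided step calls a reward model, so it is attractive to guide only at a small set $\mathcal G$ of timesteps.

Kim et al. (2026) gave this choice a quantitative objective. Their total deviation $\mathbf{TD}(\mathcal G)$ is the time-averaged $\ell_1$ distance between the sparse and full-guidance marginals. They regard it as intractable, and their main theorem bounds it by an estimable quantity $\mathbf{UTD}(\mathcal G)$.

However, $\mathbf{UTD}$ measures how far the current value is from the largest possible reward, whereas deviation is caused by changes in value. The bound can therefore stay large while the deviation is small. Two questions remain: can the deviation be estimated tightly, and how many guided steps are needed to make it small?

We answer both. For the first, we renoise a guided state and compare its value with the average value of its noisier copies. For the second, Pinsker's inequality gives the rate $\sqrt{K/T'}$. We show that masked diffusion can do quadratically better, because the errors made at different tokens largely cancel in the marginal law.

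Our contributions, starting with the most important, are as follows.

1. **The minimax rate.** We prove a dimension-free bound for every schedule in masked diffusion (Theorem 4.3). The rate it yields has a matching lower bound in all of $K$, $\eta$ and $T'$ (Theorem 4.4). The reward need not be smooth.
2. **Estimable bounds that converge to the deviation.** For every reference chain, our bounds improve on $\mathbf{UTD}$, decrease to $\mathbf{TD}$, and admit a converse (Theorem 4.2).
3. **A guarantee for the selected schedule.** Minimizing the estimated bound attains the minimax rate. On each individual task it also competes with the best schedule of half the budget (Corollary 4.5).
4. **An exponential separation.** On a task with $n$ independent bits, $O(n)$ guided steps suffice, while minimizing $\mathbf{UTD}$ requires $e^{\Omega(n)}$ (Proposition 5.1).

## 2 Related Work

**Sparse Guidance and SMC.** Guidance has been restricted to an interval (Kynkäänniemi et al., 2024) or to evenly spaced steps (Singhal et al., 2025). The closest result to ours is Theorem 4.3 of Kim et al. (2026), and we know of no later improvement of it. Golowich et al. (2026) and Zhu and Lu (2026) bound a complementary error, caused by finitely many particles and imperfect values.

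**Schedules for Masked Diffusion.** Chen et al. (2025), Lavenant and Zanella (2025) and Wainwright (2026) optimize the error caused by unmasking dependent tokens in parallel. That error vanishes for exact reverse transitions, while the error from omitted guidance does not. Zhang and Syed (2025) derive the cosine schedule from Fisher–Rao geometry. We use the same spacing for the guided steps.

**Multi-Sample Divergence Bounds.** Tightening a Jensen bound by averaging samples is an idea of Burda et al. (2016). Cusumano-Towner and Mansinghka (2017) and Rubenstein et al. (2019) apply it to divergences. Definition 4.1 adapts this device to guidance. The square-root estimate in Theorem 4.2(a) is the classical chain-rule and Pinsker argument, as used for martingale variation by Neyman (2013).

**Influence and Pinning.** Our parameter $\eta$ is an influence sum of the kind used to establish spectral independence (Anari et al., 2020; Feng et al., 2021). Lemma A.4 is the standard passage from such sums to eigenvalues. Lemma A.3 is a discrete relative of the Skorokhod isometry, and Lemma A.5 telescopes a potential in the manner of the pinning lemma (Montanari, 2008; Raghavendra and Tan, 2012). Our lower bound uses linear secret sharing (Massey, 1993). Codes also serve as hard instances in Chen et al. (2025).

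## 3 Preliminaries

### 3.1 Reference Process and Full-Guidance Path

Let $P$ be the law of a Markov chain $x_T,\dots,x_0$ on a countable space, with marginals $p_t$ and transitions $p_{t|s}$ for $s\ge t$. Let $R(x_0)>0$ be the exponentiated reward, with $Z=\mathbb E_PR<\infty$. Define
$$V_t(x_t)=\mathbb E_P[R\mid x_t],\qquad dQ=\frac RZ\,dP,\qquad \pi_t^*=\frac{V_tp_t}{Z}.$$
The marginals $\pi_t^*$ of $Q$ form the full-guidance path. Put $K_t=\mathrm{KL}(\pi_t^*\|p_t)$ and $K=K_0$. We assume $K<\infty$. If $R\le R_{\max}$, then $K\le\log(R_{\max}/Z)$.

### 3.2 Sparse Schedules

A schedule is a set $\mathcal G\subset\mathcal T=\{0,\dots,T-1\}$. Write $\lceil t\rceil=\min\{s\in\mathcal G\cup\{T\}:s\ge t\}$. The total deviation is
$$\mathbf{TD}(\mathcal G)=\frac1T\sum_{t\in\mathcal T\setminus\mathcal G}d(\lceil t\rceil,t),\qquad d(s,t)=\|\pi_t^*-\pi_s^*p_{t|s}\|_1 .$$
For $R\le R_{\max}$, Kim et al. (2026) prove
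$$\mathbf{TD}(\mathcal G)\le\mathbf{UTD}(\mathcal G):=\frac2T\sum_{t\in\mathcal T\setminus\mathcal G}\Big(1-\frac{\mathbb E_QV_{\lceil t\rceil}}{R_{\max}}\Big).$$

A *gap* of $\mathcal G$ is a maximal set $I$ of consecutive steps in $\mathcal T\setminus\mathcal G$. It follows step $s_I=\max I+1$, ends at $t_I=\min I$, and has weight $w_I=|I|/T$. The *mesh* of $\mathcal G$ is $\delta=\max_Iw_I$.

### 3.3 Masked Diffusion

Let $X\sim p_0$ be a sequence of $n$ tokens from a finite vocabulary. Let $U_1,\dots,U_n$ be uniform on $[0,1]$, independent of each other and of $X$, and set $S_u=\{i:U_i\le u\}$. Given levels $0=a_T<\dots<a_0=1$, the *masked model* is the chain
$$x_t=(S_{a_t},X_{S_{a_t}}).$$
This is the exact time reversal of independent masking. The linear noise schedule is $a_t=1-t/T$.

**Definition 3.1.** The **influence** of $p_0$ is
$$\eta=1+\max\sum_{i\notin A\cup\{j\}}\tfrac12\big\|p_0(X_i\in\cdot\mid x_A,X_j=b)-p_0(X_i\in\cdot\mid x_A,X_j=b')\big\|_1 .$$
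The maximum is over sets $A$, positions $j\notin A$, and values $x_A,b,b'$ for which both conditioning events have positive probability.

Thus $\eta-1$ is the largest total change in the denoiser's predictions when one visible token is altered. Always $1\le\eta\le n$. Independent tokens have $\eta=1$, and independent blocks of at most $m$ tokens have $\eta\le m$. The influence does not involve the reward.

## 4 RTD: Renoised Total Deviation

### 4.1 A tighter tractable upper bound

**Definition 4.1.** For $s>t$ and $L\ge1$, draw $x_t\sim\pi_t^*$. Then draw $y_1,\dots,y_L$ independently from the noising kernel $P(x_s\in\cdot\mid x_t)$. Set
$$d_L(s,t)=2\,\mathbb E\Big(1-\frac1L\sum_{l=1}^L\frac{V_s(y_l)}{V_t(x_t)}\Big)_+ .$$
The **Renoised Total Deviation** is $\mathbf{RTD}_L(\mathcal G)=\frac1T\sum_{t\in\mathcal T\setminus\mathcal G}d_L(\lceil t\rceil,t)$.

Each $d_L$ is the mean of a variable in $[0,2]$ that involves neither $Z$ nor $R_{\max}$. In a masked model, noising just masks more tokens at random. For $L=1$ no noising kernel is needed, since a trajectory drawn from $Q$ supplies the pair $(y_1,x_t)=(x_s,x_t)$.

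**Theorem 4.2.** For every reference chain, every $L\ge1$ and every schedule $\mathcal G$ of mesh $\delta$:

(a) $\mathbf{RTD}_L(\mathcal G)$ is nonincreasing in $L$ and converges to $\mathbf{TD}(\mathcal G)$. Also $\mathbf{RTD}_1(\mathcal G)\le\sqrt{2K\delta}$.

(b) $0\le\mathbf{RTD}_L(\mathcal G)-\mathbf{TD}(\mathcal G)\le4K\delta+\sqrt{8K\delta/L}$.

(c) If $R\le R_{\max}$, then
$$\frac{\mathbf{RTD}_1(\mathcal G)^2}{\log(1+R_{\max}/Z)}\le\mathbf{TD}(\mathcal G)\le\mathbf{RTD}_L(\mathcal G)\le\mathbf{UTD}(\mathcal G).$$
The last inequality is strict unless $\mathcal G=\mathcal T$ or $R=R_{\max}$ almost surely.

The proof is in Appendix A.2.

Among bounds that hold for all chains and use only the law of the value trajectory $(V_t)$, $\mathbf{RTD}_1$ is the smallest. Indeed, replacing each state by its full history preserves that law and makes noising deterministic, so that $\mathbf{TD}=\mathbf{RTD}_1$.

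### 4.2 The minimax rate for masked diffusion

For a gap $I$, let
$$\lambda_I=\int_{a_{s_I}}^{a_{t_I}}\frac{du}{u(1-u)}\in(0,\infty]$$
be its length on the log-odds scale.

**Theorem 4.3.** For every masked model, with any levels $(a_t)$, and every schedule $\mathcal G$,
$$\mathbf{TD}(\mathcal G)\le4K\delta+18\Big(K\sum_Iw_I^2\min\{1,\eta\lambda_I\}\Big)^{1/2}.$$

The proof is in Appendix A.3. The factor $\eta\lambda_I$ is the gain over Pinsker's inequality. Since $\lambda_I$ grows near the two ends of the process, the bound favors shorter gaps there. This suggests the schedule
$$\mathcal G_{\cos}=\Big\{\Big\lfloor T\cos^2\frac{j\pi}{2(T'+1)}\Big\rfloor:\ j=1,\dots,T'\Big\}.$$

**Theorem 4.4.** Fix $K>0$, $\eta\in[1,\infty]$, and a vocabulary with at least two symbols. Let $\mathcal M$ be the class of masked models of any length, together with rewards, that have the linear noise schedule, influence at most $\eta$, and $\mathrm{KL}(\pi_0^*\|p_0)\le K$. For $T'\ge1$, every member of $\mathcal M$ satisfies
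$$\mathbf{TD}(\mathcal G_{\cos})\le\frac{7K+80\sqrt{K\min\{\eta,T'\}}}{T'}.\tag{1}$$
Moreover, there is a universal $c>0$ such that, for $1\le T'\le T/2$,
$$c\,\Gamma\le\sup_{\mathcal M}\min_{|\mathcal G|\le T'}\mathbf{TD}(\mathcal G)\le80\,\Gamma,\qquad \Gamma:=\min\Big\{1,\frac{K+\sqrt{K\min\{\eta,T'\}}}{T'}\Big\}.$$

The proof is in Appendix A.4. The lower bound allows the schedule to depend on the model and the reward.

For small $\varepsilon$ and large $T$, the worst-case budget needed for deviation $\varepsilon$ is therefore of order
$$\frac K\varepsilon+\min\Big\{\frac{\sqrt{\eta K}}\varepsilon,\frac K{\varepsilon^2}\Big\}.$$
Taking $\eta=\infty$ and using Theorem 4.2(a) also shows that the minimax deviation over all reference chains is of order $\min\{1,\sqrt{K/T'}\}$.

### 4.3 Description of the Method

For each $t$, take $M$ independent samples from $\pi_t^*$ and run $L$ independent noising trajectories from each. Let $\hat d(s,t)$ be the resulting sample mean for $d_L(s,t)$, and define $\widehat{\mathbf{RTD}}$ from these means. Choose $\hat{\mathcal G}$ to minimize $\widehat{\mathbf{RTD}}$ subject to $|\mathcal G|\le T'$.

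**Corollary 4.5.** Let $L\ge T'\ge1$ and $M\ge2\varepsilon^{-2}\log(T(T+1)/\gamma)$. With probability at least $1-\gamma$:

(a) Every schedule satisfies $\mathbf{TD}(\mathcal G)\le\widehat{\mathbf{RTD}}(\mathcal G)+\varepsilon$.

(b) For any reference chain,
$$\mathbf{TD}(\hat{\mathcal G})\le2\min_{|\mathcal G|\le T'/2}\mathbf{TD}(\mathcal G)+\frac{8K+4\sqrt K}{T'}+2\varepsilon.$$

(c) For a model in $\mathcal M$, $\mathbf{TD}(\hat{\mathcal G})\le84\,\Gamma+2\varepsilon$.

The proof is in Appendix A.5. The method does not need to know $K$ or $\eta$.

### 4.4 Computational Time Analysis

For $-1\le t<s\le T$, give the edge $s\to t$ the cost $\sum_{t<r<s}\hat d(s,r)$. A schedule is a path from $T$ to $-1$ with at most $T'+1$ edges. As in VISTA, dynamic programming finds the optimum in $O(T^2T')$ time.

The warmup uses $O(MLT^2)$ value evaluations. The trajectory version of $\mathbf{RTD}_1$ uses $O(MT)$, and $\mathcal G_{\cos}$ needs no warmup.

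## 5 Comparison with VISTA on a Synthetic Task

A loose bound could still have a good minimizer. The next result shows that this fails for $\mathbf{UTD}$, even when it is computed exactly.

**Proposition 5.1.** Let $n\ge200$. Take the masked model with the linear noise schedule, $p_0$ uniform on $\{-1,1\}^n$, and $R(X)=\prod_i(1+X_i/2)$. Suppose $1\le T'<\frac18(19/18)^{n/2}$. For all sufficiently large $T$, every minimizer $\mathcal G$ of $\mathbf{UTD}$ over schedules of size $T'$ satisfies
$$\mathbf{TD}(\mathcal G)\ge\tfrac12,\qquad\text{whereas}\qquad\mathbf{TD}(\mathcal G_{\cos})\le4n/T'.$$

The proof is in Appendix A.6. In this task the mean value grows exponentially during generation, so $\mathbf{UTD}$ places no guidance in the first half. The tilt, however, accumulates at a constant rate.

## 6 Limitation

First, like the theorem of Kim et al., our results concern the infinite-particle path with exact values. Corollary 4.5 also assumes independent samples from $\pi_t^*$. A finite SMC warmup adds errors that we do not analyze.

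Second, Theorems 4.3 and 4.4 assume exact reverse transitions. Theorem 4.2 holds for any learned sampler, but estimating $\mathbf{RTD}_L$ with $L>1$ requires that sampler's own noising kernel.

Third, we have not optimized the constants or run experiments on trained models.

## 7 Conclusion

The deviation caused by sparse guidance can be approached from above by averages of bounded functions of value ratios. In masked diffusion, its minimax size is determined by the budget, the KL divergence of the tilt, and the influence of the base model. Bounded influence improves the rate from $1/\sqrt{T'}$ to $1/T'$ for every reward.

# Appendix

## A Theoretical Details

### A.1 Background

Rescale $R$ and $R_{\max}$ so that $Z=1$. For $s>t$ we have $\mathbb E_P[V_t\mid x_s]=V_s$. The $Q$-law of $(x_s,x_t)$ has density $V_t$ with respect to its $P$-law. Hence $x_s$ has the same conditional law given $x_t$ under $P$ and $Q$. Also $\pi_s^*p_{t|s}=p_t\,\mathbb E_P[V_s\mid x_t]$, so
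$$d(s,t)=\mathbb E_P\big|V_t-\mathbb E_P[V_s\mid x_t]\big|.\tag{2}$$

The following lemma splits a likelihood ratio into a bounded part and a small remainder. The quantity $\Delta$ is the classical triangular discrimination.

**Lemma A.1.** Let $\nu,\mu$ be distributions with the same support. Put $\theta=\frac{\nu-\mu}{\nu+\mu}$ on the support and $\theta=0$ elsewhere, and let $\Delta=\sum(\nu+\mu)\theta^2\in[0,2]$. Then
$$\mathbb E_\nu\theta^2+\mathbb E_\mu\theta^2=\Delta\le2\,\mathrm{KL}(\nu\|\mu),\qquad\mathbb E_\nu[2\theta]=\Delta.$$
Moreover,
$$1-\mu/\nu=2\theta-\rho,\qquad\nu/\mu-1=2\theta+h,$$
where $\rho,h\ge0$ and $\mathbb E_\nu\rho=\mathbb E_\mu h=\Delta$.

*Proof.* Both decompositions hold with $\rho=(\nu+\mu)\theta^2/\nu$ and $h=(\nu+\mu)\theta^2/\mu$. Taking the $\nu$-mean of the first gives $\mathbb E_\nu[2\theta]=\Delta$. Since $(\sqrt\nu+\sqrt\mu)^2\le2(\nu+\mu)$, we have $\Delta\le2\sum(\sqrt\nu-\sqrt\mu)^2$. This last sum is at most $\mathrm{KL}(\nu\|\mu)$, because $\log(\nu/\mu)\ge2(1-\sqrt{\mu/\nu})$. ∎

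### A.2 Renoised deviation

*Proof of Theorem 4.2.* Fix $s>t$. Let $\nu$ be the $Q$-law of $(x_s,x_t)$, and let $\mu(x_s,x_t)=\pi_s^*(x_s)p_{t|s}(x_t\mid x_s)$. Then
$$W:=V_s/V_t=\mu/\nu,\qquad\mathrm{KL}(\nu\|\mu)=K_t-K_s.$$
In particular, $K_t$ is nonincreasing in $t$. Telescoping over the gaps gives
$$\frac1T\sum_{t\in\mathcal T\setminus\mathcal G}(K_t-K_{\lceil t\rceil})\le\sum_Iw_I(K_{t_I}-K_{s_I})\le K\delta.\tag{3}$$

Let $\bar W_L$ be the mean of $L$ copies of $W$ that are independent given $x_t$. Since $\mathbb E\bar W_L=1$, we have $d_L=\mathbb E|1-\bar W_L|$. By (2), $d=\mathbb E|1-\mathbb E[W\mid x_t]|$.

(a) The variable $\bar W_{L+1}$ is the average of its $L+1$ leave-one-out means. Convexity therefore gives $d_{L+1}\le d_L$. By the conditional law of large numbers, $\bar W_L\to\mathbb E[W\mid x_t]$ almost surely. Bounded convergence for $(1-\bar W_L)_+$ gives $d_L\to d$.

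Pinsker's inequality gives
$$d\le d_1=\|\nu-\mu\|_1\le\sqrt{2(K_t-K_s)}.\tag{4}$$
Average over $t$, using Jensen's inequality and (3).

(b) Write $1-W=2\theta-\rho$ by Lemma A.1. Bound the sample mean of $\theta$ through its conditional variance, and that of $\rho$ through its first moment. This gives
$$d_L-d\le\mathbb E\big|\bar W_L-\mathbb E[W\mid x_t]\big|\le2\sqrt{\Delta/L}+2\Delta.$$
Now use $\Delta\le2(K_t-K_s)$, Jensen's inequality and (3).

(c) For $y,z\in(0,R_{\max}]$,
$$y\Big(1-\frac z{R_{\max}}\Big)-(y-z)_+=\min(y,z)\Big(1-\frac{\max(y,z)}{R_{\max}}\Big)\ge0.$$
Therefore
$$d_1=2\,\mathbb E_P(V_t-V_s)_+\le2\big(1-\mathbb E_QV_s/R_{\max}\big).$$
Equality requires $\max(V_t,V_s)=R_{\max}$ almost surely. Since $V_s=R_{\max}$ forces $V_t=R_{\max}$, this implies $V_t=R_{\max}$ and hence $R=R_{\max}$ almost surely.

For the converse, put $\varphi(y)=\log(1+y)$ and $\Lambda=\varphi(R_{\max})$. The martingale property and $0\le\varphi(V_t)\le\Lambda$ give
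$$\mathbb E_P\big[(V_t-V_s)(\varphi(V_t)-\varphi(V_s))\big]=\sum_{x_t}(\pi_t^*-\pi_s^*p_{t|s})\,\varphi(V_t)\le\frac{\Lambda d}2.$$
The logarithmic mean is at most the arithmetic mean, so
$$(y-z)(\varphi(y)-\varphi(z))\ge\frac{2(y-z)^2}{2+y+z}.$$
Since $\mathbb E_P(2+V_t+V_s)=4$, Cauchy–Schwarz yields
$$d_1^2=(\mathbb E_P|V_t-V_s|)^2\le4\,\mathbb E_P\frac{(V_t-V_s)^2}{2+V_t+V_s}\le\Lambda d.$$
Averaging over $t$ and applying Jensen's inequality finishes the proof. ∎

### A.3 Probability path distance in masked diffusion

In this subsection, $\mathbb E$ without a subscript means that $X\sim\pi_0^*$ and that $S=S_u$ is independent of $X$. We write $A+j$ for $A\cup\{j\}$. Differentiating the product measure gives the Margulis–Russo formula
$$\frac d{du}\mathbb Eg(S_u)=\sum_j\mathbb E\big[g(S_u+j)-g(S_u\setminus j)\big].\tag{5}$$

The value of a state is $v(X_A)=\pi_0^*(X_A)/p_0(X_A)$. For $i\notin A$, let $\nu_i^A$ and $\mu_i^A$ be the laws of $X_i$ given $X_A$ under $\pi_0^*$ and $p_0$. Let $\theta_i^A$ and $\Delta_i^A$ be the quantities of Lemma A.1 for this pair. Define
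$$\xi_i^A=1-\frac{v(X_A)}{v(X_{A+i})}=1-\frac{\mu_i^A(X_i)}{\nu_i^A(X_i)},\qquad\zeta_i^A=2\theta_i^A(X_i)-\Delta_i^A.$$
Lemma A.1 gives
$$\mathbb E[\zeta_i^A\mid X_A]=0,\qquad\mathbb E(\zeta_i^A)^2\le4\,\mathbb E\Delta_i^A,\qquad\mathbb E|\xi_i^A-\zeta_i^A|\le2\,\mathbb E\Delta_i^A.\tag{6}$$

Sums over $i\ne j$ are over ordered pairs. We use two polynomials in $u$:
$$D(u)=\sum_i\mathbb E\Delta_i^{S\setminus i},\qquad B(u)=\sum_{i\ne j}\mathbb E\big(\zeta_i^{A+j}-\zeta_i^A\big)^2\quad\text{with }A=S\setminus\{i,j\}.$$
By (5) and Lemma A.1,
$$\frac d{du}\mathbb E\log v(X_S)=\sum_i\mathbb E\,\mathrm{KL}\big(\nu_i^{S\setminus i}\|\mu_i^{S\setminus i}\big)\ge\frac{D(u)}2.$$
Hence
$$\int_0^1D\le2K.\tag{7}$$

We first bound the deviation by a sum of leave-one-out terms.

**Lemma A.2.** Let $\ell(u)=\frac1u\,\mathbb E\big|\sum_{i\in S}\xi_i^{S\setminus i}\big|$. Then $d(s,t)\le\int_{a_s}^{a_t}\ell(u)\,du$.

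*Proof.* Given $x_t$ and $0<u\le a_t$, the set $S_u$ retains each visible position independently with probability $u/a_t$. Formula (5) for this thinning gives
$$\frac d{du}\mathbb E_P[v(X_{S_u})\mid x_t]=\frac1u\,\mathbb E_P\Big[\sum_{i\in S_u}\big(v(X_{S_u})-v(X_{S_u\setminus i})\big)\Bigm|x_t\Big].$$
Integrate from $a_s$ to $a_t$, substitute in (2), and move the absolute value inside. The inner sum equals $v(X_S)\sum_{i\in S}\xi_i^{S\setminus i}$. The factor $v(X_S)$ changes the law of $X_S$ from that under $p_0$ to that under $\pi_0^*$. ∎

The next lemma expresses the cancellation between tokens.

**Lemma A.3.** For $0<u<1$,
$$\ell(u)\le2D(u)+\sqrt{\frac{H(u)}{u(1-u)}},\qquad H:=4D+u(1-u)B.$$

*Proof.* By (6), replacing $\xi$ by $\zeta$ changes $\ell$ by at most $2D$. We bound the second moment of $\sum_{i\in S}\zeta_i^{S\setminus i}$. Its diagonal terms total at most $4uD$. Its off-diagonal terms total
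$$u^2\sum_{i\ne j}\mathbb E[\zeta_i^{A+j}\zeta_j^{A+i}],\qquad A=S\setminus\{i,j\}.$$

For fixed $A$, the variable $\zeta_j^A$ is a function of $X_{A+j}$. So (6) gives $\mathbb E[\zeta_i^{A+j}\zeta_j^A]=0$, and likewise $\mathbb E[\zeta_i^A\zeta_j^{A+i}]=0$. Thus
$$\mathbb E[\zeta_i^{A+j}\zeta_j^{A+i}]=\mathbb E\big[(\zeta_i^{A+j}-\zeta_i^A)(\zeta_j^{A+i}-\zeta_j^A)\big]-\mathbb E[\zeta_i^A\zeta_j^A].$$
The first terms on the right sum to at most $B$, by $yz\le(y^2+z^2)/2$. For the second terms, $(\sum_{i\notin S}\zeta_i^S)^2\ge0$ gives
$$-\sum_{i\ne j}\mathbb E[\zeta_i^A\zeta_j^A]=-\frac{\mathbb E\sum_{i,j\notin S,\ i\ne j}\zeta_i^S\zeta_j^S}{(1-u)^2}\le\frac{\mathbb E\sum_{i\notin S}(\zeta_i^S)^2}{(1-u)^2}\le\frac{4D}{1-u}.$$
The second moment is therefore at most $4uD/(1-u)+u^2B$. Take the square root and divide by $u$. ∎

It remains to control $B$. Only this part uses the influence. We write $\operatorname{osc}$ for the maximum minus the minimum over the support.

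**Lemma A.4.** Condition $p_0$ on a value of $X_A$. Under this law, for functions $g_i,f_i,h_i$ of $X_i$ with $i\notin A$ and $h_i\ge0$,
$$\sum_{i\ne j}\operatorname{Cov}(g_i,f_j)\le(\eta-1)\Big(\sum_i\operatorname{Var}g_i\Big)^{1/2}\Big(\sum_j\operatorname{Var}f_j\Big)^{1/2},$$
$$\sum_{i\ne j}\operatorname{Cov}(g_i,h_j)\le(\eta-1)\max_i\operatorname{osc}(g_i)\sum_j\mathbb E_P[h_j\mid X_A].$$

*Proof.* On tuples of centered functions, define
$$(\mathsf Cg)_j=\sum_{i\ne j}\mathbb E_P[g_i\mid X_A,X_j].$$
This operator is self-adjoint on $\bigoplus_jL^2(\mu_j^A)$, since $\langle\mathsf Cg,f\rangle=\sum_{i\ne j}\operatorname{Cov}(g_i,f_j)$. Definition 3.1 gives
$$\operatorname{osc}\big((\mathsf Cg)_j\big)\le(\eta-1)\max_i\operatorname{osc}(g_i).$$
Applied to an eigenvector, this shows that every eigenvalue has modulus at most $\eta-1$. The first inequality follows. A centered function is bounded in absolute value by its oscillation, which gives the second. ∎

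**Lemma A.5.** $\int_0^1H\le320\,\eta K$.

*Proof.* Fix $A$ and distinct $i,j\notin A$. Write $\nu,\mu,\theta,\Delta,\zeta$ for the quantities indexed by $(i,A)$, and add primes for those indexed by $(i,A+j)$. Expanding the last square below verifies the identity
$$\Delta'-\Delta=\sum(2\theta-\theta^2)(\nu'-\nu)-\sum(2\theta+\theta^2)(\mu'-\mu)+\sum(\nu'+\mu')(\theta'-\theta)^2,$$
where the sums run over the vocabulary.

Average over $X_j\sim\nu_j^A$. The first sum has mean zero, because $\mathbb E[\nu'\mid X_A]=\nu$. The second has mean $\operatorname{Cov}(2\theta+\theta^2,f_j)$, where $f_j=\nu_j^A/\mu_j^A-1$ and the covariance is under $p_0(\cdot\mid X_A)$. Dropping $\mu'$ from the third sum gives
$$\mathbb E[\Delta'-\Delta\mid X_A]\ge\mathbb E\big[(\theta'-\theta)^2(X_i)\mid X_A\big]-\operatorname{Cov}(2\theta+\theta^2,f_j).$$

Let $\Psi(z)=8z+2z^2$. Then
$$\Psi(\Delta')-\Psi(\Delta)=(8+4\Delta)(\Delta'-\Delta)+2(\Delta'-\Delta)^2,$$
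$$(\zeta'-\zeta)^2\le8(\theta'-\theta)^2(X_i)+2(\Delta'-\Delta)^2.$$
Put $g_i=(8+4\Delta)(2\theta+\theta^2)$, which does not depend on $j$. The last three displays give
$$\mathbb E[(\zeta'-\zeta)^2\mid X_A]\le\mathbb E[\Psi(\Delta')-\Psi(\Delta)\mid X_A]+\operatorname{Cov}(g_i,f_j).\tag{8}$$

Since $|\theta|\le1$ and $\Delta\le2$, we have $\operatorname{osc}(g_i)\le64$ and $|g_i|\le48|\theta_i^A|$. In particular, $\operatorname{Var}g_i\le48^2\Delta_i^A$. By Lemma A.1, $f_j=2\theta_j^A+h_j$. The first part has variance at most $4\Delta_j^A$, and $h_j\ge0$ has $\mu_j^A$-mean $\Delta_j^A$. Applying one inequality of Lemma A.4 to each part gives
$$\sum_{i,j\notin A,\ i\ne j}\operatorname{Cov}(g_i,f_j)\le(96+64)(\eta-1)\sum_{i\notin A}\Delta_i^A.\tag{9}$$

Define $F(u)=\sum_i\mathbb E\Psi(\Delta_i^{S\setminus i})$, so that $0\le F\le12D$. Take $A=S$ in (8), sum over distinct $i,j\notin S$, and take expectations. A given pair lies outside $S$ with probability $(1-u)^2$. So (5) and (9) yield
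$$(1-u)^2B\le(1-u)^2\frac{dF}{du}+160(\eta-1)(1-u)D.$$
Integration by parts gives
$$\int_0^1(1-u)\frac{dF}{du}\,du=\int_0^1F-F(0)\le12\int_0^1D.$$
Consequently $\int_0^1H\le(16+160(\eta-1))\int_0^1D$, and (7) completes the proof. ∎

*Proof of Theorem 4.3.* The intervals $[a_{s_I},a_{t_I}]$ have disjoint interiors. Let $D_I$ and $H_I$ be the integrals of $D$ and $H$ over the interval belonging to $I$.

If $\eta\lambda_I<1$, then Lemmas A.2 and A.3 and Cauchy–Schwarz give
$$d(s_I,t)\le2D_I+\sqrt{H_I\lambda_I}\qquad(t\in I).$$
For the remaining gaps, (4) gives $d(s_I,t)\le\sqrt{2(K_{t_I}-K_{s_I})}$. Multiply by $w_I$ and sum. By (7), Lemma A.5 and Cauchy–Schwarz,
$$\mathbf{TD}(\mathcal G)\le4K\delta+\Big(320K\sum_{\eta\lambda_I<1}w_I^2\,\eta\lambda_I\Big)^{1/2}+\Big(2K\sum_{\eta\lambda_I\ge1}w_I^2\Big)^{1/2}.$$
One more application of Cauchy–Schwarz proves the theorem, since $322<18^2$. ∎

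### A.4 Minimax rate

*Proof of the upper bounds in Theorem 4.4.* Put $k=T'+1$ and $\tau=\pi/(2k)$. For each gap of $\mathcal G_{\cos}$, the interval $[a_{s_I},a_{t_I}]$ has length $w_I$ and lies in a cell
$$[\sin^2(j\tau),\sin^2((j+1)\tau)],\qquad0\le j<k.$$
Under $u=\sin^2\phi$,
$$du=\sin2\phi\,d\phi,\qquad\frac{du}{u(1-u)}=\frac{4\,d\phi}{\sin2\phi}.$$
Hence $w_I\le\tau$ for every gap, and $w_I\le\tau^2$ in the two end cells.

The function $\sin2\phi$ is concave on $[0,\pi/2]$ and vanishes at both ends. On any other cell its maximum is therefore at most twice its minimum, so $w_I\lambda_I\le8\tau^2$. In all cases,
$$w_I\min\{1,\eta\lambda_I\}\le\min\{\tau,8\eta\tau^2\}\le8\tau^2\min\{\eta,k\}.$$
Since $\sum_Iw_I\le1$, Theorem 4.3 gives
$$\mathbf{TD}(\mathcal G_{\cos})\le\frac{2\pi K+18\sqrt2\,\pi\sqrt{K\min\{\eta,k\}}}k.$$
The right side decreases in $k$, and $18\sqrt2\,\pi<80$. This proves (1). Together with $\mathbf{TD}\le2$, it gives the bound $80\,\Gamma$. ∎

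*Proof of the lower bound in Theorem 4.4.* Below, $c$ denotes positive universal constants.

Let $g$ be the least integer with $g\ge T/(8T')$. If $|\mathcal G|\le T'\le T/2$, the number of steps with $\lceil t\rceil-t<g$ is at most
$$T'+(T'+1)(g-1)\le3T/4.$$
So at least $T/4$ steps satisfy $a_t-a_{\lceil t\rceil}\ge1/(8T')$. It suffices to find a model in $\mathcal M$ with $d(s,t)\ge c\,\Gamma$ for all pairs such that
$$b-a\ge\frac1{8T'},\qquad a:=a_s,\quad b:=a_t.$$
There are finitely many pairs, so a limit along a sequence of models is enough. We give one construction for each term of $\Gamma$.

**Independent tokens.** Suppose $K\ge1$. Take $n=\lfloor K\rfloor\ge K/2$ fair signs and $R=\prod_i(1+\beta X_i)$ with $0<\beta<1$. The influence is $1$, and the KL divergence is at most $n\log2\le K$.

Consider the event that no visible token equals $-1$. As $\beta\uparrow1$, its probability tends to $1$ under $\pi_t^*$ and to $(1-(b-a)/2)^n$ under $\pi_s^*p_{t|s}$. Therefore
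$$\liminf_{\beta\uparrow1}d(s,t)\ge2\big(1-e^{-K/(32T')}\big)\ge c\min\{1,K/T'\}.\tag{10}$$

**Shared secrets.** Let $K>0$ and $m=\lfloor\min\{\eta,T'\}\rfloor$. A *code* is a tuple $\omega=(r,z,z_1,\dots,z_m)$. To draw a random code, choose $r$ uniformly from $\{1,\dots,m\}$. Then independently choose $z$ uniformly from $\mathbb F_2^r\setminus\{0\}$ and each $z_i$ uniformly from $\mathbb F_2^r$.

A *block* with code $\omega$ consists of the $m$ bits $X_i=\langle z_i,y\rangle$, where $y$ is uniform on $\mathbb F_2^r$. For a set $S$ of positions in the block, define
$$\chi_S=\mathbb E_P\big[(-1)^{\langle z,y\rangle}\mid X_S\big]=(-1)^{\langle z,y\rangle}\,\mathbf 1\big\{z\in\operatorname{span}(z_i:i\in S)\big\}.$$
Put $Y=\chi_{S_b}$ and $Y'=\mathbb E_P[\chi_{S_a}\mid x_t]$. Both are centered and bounded by $1$.

We bound $\mathbb E(Y-Y')^2$ from below, averaging also over the code. Condition on $S_b=S\ne\emptyset$.

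- With probability $1/m$, we have $r=|S|$.
- Given this, $(z_i)_{i\in S}$ is a basis with probability $\prod_{j=1}^r(1-2^{-j})>1/4$.
- Given both, the support $J$ of $z$ in this basis is a uniform nonempty subset of $S$. So $|J|\ge|S|/2$ with probability at least $1/2$.

On these events, $\chi_{S_a}$ is nonzero exactly when $J\subset S_a$. Thus
$$|Y-Y'|=1-(a/b)^{|J|}\ge\tfrac12\big(1-(a/b)^{|S|}\big).$$
With $0^0=1$, the right side vanishes for empty $S$, and $\mathbb E(a/b)^{|S_b|}=(1-b+a)^m$. Jensen's inequality and $m\le T'$ give
$$\mathbb E(Y-Y')^2\ge\frac{\big(1-(1-b+a)^m\big)^2}{32m}\ge\frac1{32m}\Big(\frac m{16T'}\Big)^2.\tag{11}$$

Now let $p_0$ consist of $N$ independent blocks with fixed codes, where each code is used in exact proportion to its probability. These probabilities are rational, so this is possible for arbitrarily large $N$. The influence is at most $m\le\eta$. With $\beta=\sqrt{K/N}<1$, take
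$$R=\prod_{l=1}^N\big(1+\beta\chi^{(l)}_{\{1,\dots,m\}}\big).$$
Then $R>0$, $Z=1$, and $\mathrm{KL}(\pi_0^*\|p_0)\le\log\mathbb E_PR^2\le K$. By (2) and independence of the blocks,
$$d(s,t)=\mathbb E_P\Big|\prod_l(1+\beta Y_l)-\prod_l(1+\beta Y_l')\Big|.$$

The vector $\beta\sum_l(Y_l,Y_l')$ has a covariance matrix that does not depend on $N$. By Lindeberg's theorem, it converges in law to a centered Gaussian vector $(G,G')$. By (11),
$$\sigma^2:=\operatorname{Var}(G-G')\ge cKm/T'^2.$$
We have
$$\sum_l\log(1+\beta Y_l)=\beta\sum_lY_l-\frac{\beta^2}2\sum_lY_l^2+O(N\beta^3).$$
The sum $\beta^2\sum_lY_l^2$ has mean $\mathbb EG^2$ and variance at most $N\beta^4\to0$. The same holds for the primed variables. So the two products converge jointly in law to
$$e^{G-\mathbb EG^2/2}\qquad\text{and}\qquad e^{G'-\mathbb EG'^2/2}.$$
Their second moments are at most $e^K$, so the expected absolute difference converges too.

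Tilt the Gaussian law by the second exponential. Under the tilted law, the logarithm of the ratio of the first exponential to the second is $\mathcal N(-\sigma^2/2,\sigma^2)$. Hence
$$\lim_Nd(s,t)=\|\mathcal N(\sigma,1)-\mathcal N(0,1)\|_1\ge c\min\Big\{1,\frac{\sqrt{K\min\{\eta,T'\}}}{T'}\Big\}.\tag{12}$$

For $K\ge1$, the larger of (10) and (12) is at least $c\,\Gamma$. For $K<1$, (12) suffices because $K\le\sqrt K$. ∎

### A.5 Guarantee for the selected schedule

*Proof of Corollary 4.5.* Hoeffding's inequality gives
$$\Pr\big(|\hat d(s,t)-d_L(s,t)|>\varepsilon\big)\le2e^{-M\varepsilon^2/2}.$$
There are $T(T+1)/2$ pairs. So with probability at least $1-\gamma$, we have $|\widehat{\mathbf{RTD}}-\mathbf{RTD}_L|\le\varepsilon$ for every schedule. This proves (a) and shows that
$$\mathbf{TD}(\hat{\mathcal G})\le\min_{|\mathcal G|\le T'}\mathbf{RTD}_L(\mathcal G)+2\varepsilon.\tag{13}$$

For (b), fix $\mathcal G$ with $|\mathcal G|\le T'/2$. Let $k=T'-|\mathcal G|$, and let $g$ be the least integer with $g\ge T/k$. Form $\mathcal G'$ by adding all steps in a uniformly random residue class modulo $g$. Then $|\mathcal G'|\le T'$, and its mesh is at most $(g-1)/T\le2/T'$.

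Keep $\lceil t\rceil$ for the original schedule. Under $\mathcal G'$, it is replaced by $\min\{\lceil t\rceil,t+r\}$, where $r$ is uniform on $\{0,\dots,g-1\}$. If $t+r<\lceil t\rceil$, then $\lceil t+r\rceil=\lceil t\rceil$. The triangle inequality and the $\ell_1$ contraction of Markov kernels then give
$$d(t+r,t)\le d(\lceil t\rceil,t)+d(\lceil t+r\rceil,t+r).$$
Summing over $t$ and averaging over $r$ yields $\mathbb E\,\mathbf{TD}(\mathcal G')\le2\,\mathbf{TD}(\mathcal G)$. Choose a residue class that achieves this bound. By Theorem 4.2(b) and $L\ge T'$,
$$\mathbf{RTD}_L(\mathcal G')\le2\,\mathbf{TD}(\mathcal G)+(8K+4\sqrt K)/T'.$$
Now apply (13).

For (c), the mesh of $\mathcal G_{\cos}$ is at most $\pi/(2T')$. Theorem 4.2(b) gives
$$\mathbf{RTD}_L(\mathcal G_{\cos})\le\mathbf{TD}(\mathcal G_{\cos})+(7K+4\sqrt K)/T'.$$
Combine this with (1), (13) and $\mathbf{RTD}_L\le2$. ∎

### A.6 Separation from UTD

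*Proof of Proposition 5.1.* Here $Z=1$, $\eta=1$ and
$$K=n\big(\tfrac34\log\tfrac32+\tfrac14\log\tfrac12\big)\le n/7.$$
For $n\ge200$, (1) gives $\mathbf{TD}(\mathcal G_{\cos})\le4n/T'$.

We have $\mathbb E_QV_t=\mathbb E_PV_t^2=q(a_t)$, where $q(u)=(1+u/4)^n$. At a fixed budget, minimizing $\mathbf{UTD}$ means maximizing the score $\sum_{t\in\mathcal T\setminus\mathcal G}q(a_{\lceil t\rceil})$.

Suppose a maximizer contains a step $s$ with $a_s\le1/2$. Removing $s$ lowers the score by at most $Tq(1/2)$. The remaining guided levels miss some open subinterval of $(3/4,1)$ of length $1/(4T')$. Insert the step whose level is nearest its midpoint.

As $T\to\infty$, the second half of this subinterval contains $T/(8T')+O(1)$ steps. Since $q'\ge q$ on $[0,1]$, each of them gains at least $q(3/4)/(8T')-o(1)$. The inserted step loses at most $q(1)$, and the insertion lowers no other term. The net change in score is at least
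$$T\Big(\frac{q(3/4)}{64T'^2}-q(1/2)-o(1)\Big).$$
This is positive for large $T$, because $q(3/4)/q(1/2)=(19/18)^n>64T'^2$. That contradicts maximality.

Thus no step with $a_t\le1/2$ is guided, and each such step has deviation $\|\pi_t^*-p_t\|_1$. Both laws are products over tokens, so
$$\sum_x\sqrt{\pi_t^*(x)p_t(x)}=\Big(1-a_t+a_t\,\frac{\sqrt3+1}{2\sqrt2}\Big)^n\le e^{-na_t/30}.$$
It follows that $\|\pi_t^*-p_t\|_1\ge2(1-e^{-na_t/30})$. Therefore
$$\mathbf{TD}(\mathcal G)\ge\int_0^{1/2}2\big(1-e^{-nu/30}\big)\,du-o(1)\ge1-\frac{60}n-o(1),$$
which exceeds $1/2$ for large $T$. ∎
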